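# On Concave Uncertainty in Robust Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-scenario optimality conditions of Kuroiwa and Lee require the data of an uncertain multiobjective problem to be concave in the uncertain parameters. We determine how far this assumption restricts the robust counterpart. For compact uncertainty sets and data that are continuously differentiable in $x\in\mathbb R^n$, the same counterpart always arises from $C^1$ data that are concave in $n$ new parameters per function. We also characterize when fewer parameters suffice. For functions with $q$ uncertain parameters and at most $r\ge2$ worst-case scenarios at each point, the largest number of new parameters needed lies between $N/2$ and $N$, where $N=\min\{n,(q+1)(r-1)\}$. It equals $q$ if $r=2$ and $n\ge 2q-1$. It equals $2(r-1)$ if $q=2$, $r$ is a power of two and $n\ge3(r-1)$. The lower bounds hold locally, at a properly robust efficient solution of a smooth convex biobjective problem.

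2000 Mathematics Subject Classification. 90C29, 90C46, 49J52, 55R40.

Key words. Robust multiobjective optimization, concave uncertainty, lower-$C^1$ functions, worst-case scenarios, Stiefel–Whitney classes.

## 1. Introduction and preliminaries

We write $\mathbb B^p$ for the closed unit ball of $\mathbb R^p$ and $\operatorname{co}A$ for the convex hull of $A$. The gradients of a function $f(x,u)$ in $x$ and in $u$ are $\nabla_1f$ and $\nabla_2f$.

Let $O\subset\mathbb R^n$ be open. A *model* on $O$ of *dimension* $p$ is a pair $(f,\mathcal U)$, where $\mathcal U\subset\mathbb R^p$ is nonempty and compact, and $f$ and $\nabla_1f$ are continuous on $O\times\mathcal U$. Its *worst-case function* and its sets of *worst-case scenarios* are
$$\psi(x)=\max_{u\in\mathcal U}f(x,u),\qquad \mathcal U(x)=\{u\in\mathcal U: f(x,u)=\psi(x)\}.$$
We call $(f,\mathcal U)$ a model of $\psi$. It is *concave* if $\mathcal U$ is convex and $f(x,\cdot)$ is concave for every $x\in O$.

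By Danskin's theorem [13], which holds for any compact metric index set, $\psi$ is locally Lipschitz and $\psi'(x;\cdot)$ is the support function of
$$\partial\psi(x):=\operatorname{co}\{\nabla_1f(x,u):u\in\mathcal U(x)\}.$$
Hence $\partial\psi$ does not depend on the model. The maps $\mathcal U(\cdot)$ and $\partial\psi$ have closed graphs.

Given models $(f_i,\mathcal U_i)$ and $(g_j,\mathcal V_j)$ on $\mathbb R^n$, consider the uncertain problem
$$\text{(UMP)}\qquad \text{minimize }\ (f_1(x,u_1),\dots,f_l(x,u_l))\quad\text{subject to }\ g_j(x,v_j)\le0,\ j=1,\dots,m.$$
Its robust counterpart (RMP) is obtained by replacing each function with its worst-case function. The weakly efficient, efficient and Geoffrion properly efficient solutions of (RMP) are called the weakly robust efficient, robust efficient and properly robust efficient solutions of (UMP) [10].

Following the single-objective approach of [9], Kuroiwa and Lee [10, Theorem 3.7] proved the following for concave models. At a weakly robust efficient solution $\bar x$ there are nonnegative multipliers, not all zero, and one scenario per function such that
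$$\sum_{i=1}^l\lambda_i\nabla_1f_i(\bar x,\bar u_i)+\sum_{j=1}^m\mu_j\nabla_1g_j(\bar x,\bar v_j)=0,\qquad \mu_jg_j(\bar x,\bar v_j)=0.\tag{1}$$
They state concavity only at $\bar x$, but their proof uses it at nearby points too. It is needed there, as $x_1\cos u+x_2\sin u$, $u\in[0,2\pi]$, shows at $\bar x=0$. Without concavity, their conditions involve several scenarios per function [10, Theorem 3.8]. We ask which robust counterparts the concave theory reaches when the uncertainty may be reparametrized, and with how many parameters.

Reparametrizations that produce concavity for special classes of functions were given by Ben-Tal, den Hertog and Vial [1]. Worst-case functions are the lower-$C^1$ functions of Spingarn [14]. Cannarsa and Sinestrari [4] represent them with finitely many parameters, but without concavity. For data that are $C^2$ in $x$, Rockafellar [12] showed that $\psi$ is locally a convex function minus a quadratic, so conjugacy gives a local concave model of dimension $n+1$. This decomposition is not available for $C^1$ data, and it does not tell when fewer parameters are enough.

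For $n,q\ge1$ and $r\ge2$, let $P(n,q,r)$ be the least $p$ with the following property: whenever a model on $\mathbb R^n$ of dimension $q$ has at most $r$ worst-case scenarios at every point, its worst-case function has a concave model on $\mathbb R^n$ of dimension $p$.

In Section 2 we characterize the concave models of a given worst-case function, and deduce that one of dimension $n$ always exists. In Section 3 we construct examples which give
$$\tfrac12\min\{n,(q+1)(r-1)\}\le P(n,q,r)\le\min\{n,(q+1)(r-1)\},$$
and we find the exact value in several infinite families. The obstruction is topological. It can force $n/2$ parameters even when every subdifferential is a point or a segment.

## 2. Concave models for robust counterparts

We first describe the structure that a concave model puts on the subdifferential. Let $\psi$ be a worst-case function on $O$. An *affine lift* of $\partial\psi$ of dimension $p$ is a pair $(V,L)$ such that:

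- the sets $V(x)\subset\mathbb R^p$, $x\in O$, are nonempty, convex and uniformly bounded, and their graph $\Gamma$ is closed in $O\times\mathbb R^p$;
- $L:\Gamma\to\mathbb R^n$ is continuous, and $L(x,\cdot)$ is an affine map of $V(x)$ onto $\partial\psi(x)$ for each $x$.

Part (i) of the next theorem is essentially the computation in the proof of [10, Theorem 3.7]. Part (ii) shows that concavity imposes nothing more on the worst-case scenarios and their gradients. The smoothing in Step 3 follows the idea used by Greene and Wu [8] for strictly convex functions.

**Theorem 2.1.** *Let $\psi$ be a worst-case function on $O$.*

(i) *If $(f,\mathcal U)$ is a concave model of $\psi$, then $(\mathcal U(\cdot),\nabla_1f)$ is an affine lift of $\partial\psi$.*

(ii) *For every affine lift $(V,L)$ of dimension $p$ there is $f\in C^1(O\times\mathbb R^p)$, concave in $u$, such that*
$$\max_{u\in\mathbb R^p}f(x,u)=\psi(x),\qquad \operatorname*{arg\,max}_{u\in\mathbb R^p}f(x,u)=V(x),\qquad \nabla_1f=L\ \text{ on }\Gamma.\tag{2}$$

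*Hence $\psi$ has a concave model of dimension $p$ if and only if $\partial\psi$ has an affine lift of dimension $p$.*

*Proof.* (i) The set $\mathcal U(x)$ is convex. For $u,u'\in\mathcal U(x)$ and $t\in[0,1]$, the function
$$y\mapsto f(y,tu+(1-t)u')-tf(y,u)-(1-t)f(y,u')$$
is nonnegative and vanishes at $x$, so its gradient at $x$ is zero. Thus $\nabla_1f(x,\cdot)$ is affine on $\mathcal U(x)$. Its image is convex and therefore equals $\partial\psi(x)$.

(ii) Concavity in $u$ and (2) are preserved when functions are patched by a locally finite smooth partition of unity in $x$. So it is enough to construct $f$ on $D\times\mathbb R^p$, where $D$ is an open ball with $\bar D\subset O$. Put
$$K=\Gamma\cap(\bar D\times\mathbb R^p),\qquad \Omega=(D\times\mathbb R^p)\setminus\Gamma.$$
Then $K$ is compact and $\Omega$ is open. We write $z=(x,u)$.

*Step 1: a concave function with the right behaviour on $\Gamma$.* Fix a model $(h,\mathcal S)$ of $\psi$. Let $\omega$ be a continuous nondecreasing function with $\omega(0)=0$ that is a modulus of continuity on $\bar D$ for all the maps $\nabla_1h(\cdot,s)$. For $a,x\in\bar D$ and $\xi\in\partial\psi(a)$ we have
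$$\psi(x)\ge\psi(a)+\langle\xi,x-a\rangle-\int_0^{\|x-a\|}\omega(t)\,dt.$$
Indeed, this holds for $\xi=\nabla_1h(a,s)$ with $s\in\mathcal S(a)$, and it passes to convex combinations.

Put $\theta(t)=t^2+\int_0^t\omega$. For $(a,v)\in K$ define
$$\ell(x,a,v)=\psi(a)+\langle L(a,v),x-a\rangle-\theta(\|x-a\|).$$
Both $\ell$ and $\nabla_1\ell$ are continuous on $\mathbb R^n\times K$, and
$$\ell(x,a,v)\le\psi(x)-\|x-a\|^2\qquad(x\in\bar D).\tag{3}$$

Let $\mu$ range over the weakly compact set of probability measures on $K$, and write $\bar v(\mu)=\int v\,d\mu(a,v)$. On $\mathbb R^n\times\mathbb R^p$ define
$$H(z,\mu)=\int\ell(x,a,v)\,d\mu(a,v)-\|u-\bar v(\mu)\|^2,\qquad E(z)=\max_\mu H(z,\mu).$$
The function $H$ and its gradient in $z$ are jointly continuous, so $E$ is locally Lipschitz. Since $H$ is concave in $(u,\mu)$, the function $E$ is concave in $u$.

By strict convexity of the squared norm, all maximizers at a given $z$ have the same $\bar v(\mu)$. By compactness this vector is continuous in $z$. Thus $\nabla_2E=-2(u-\bar v(\mu))$ exists and is continuous.

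Let $x\in D$. By (3), $H(z,\mu)\le\psi(x)$, with equality exactly when $\mu$ is carried by $\{x\}\times V(x)$ and $\bar v(\mu)=u$. Hence $E=\psi$ at the points of $\Gamma$ over $D$. At such a point $z_0=(x_0,u_0)$, every maximizer $\mu$ satisfies
$$\nabla_zH(z_0,\mu)=\Big(\int L(x_0,v)\,d\mu,\ 0\Big)=(L(z_0),0),$$
because $L(x_0,\cdot)$ is affine.

If $\mu,\mu'$ are maximizers at $z,z'$, then
$$H(z',\mu)-H(z,\mu)\le E(z')-E(z)\le H(z',\mu')-H(z,\mu').$$
As $z,z'\to z_0$, these maximizers cluster only at maximizers for $z_0$. The mean value theorem therefore shows that, for every $\varepsilon>0$,
$$z\mapsto E(z)-\langle L(z_0),x\rangle\quad\text{is $\varepsilon$-Lipschitz on some neighborhood of }z_0.\tag{4}$$

*Step 2: a penalty that is strongly convex off $\Gamma$.* Fix a smooth convex function $\beta$ on $\mathbb R$ with $\beta=0$ on $(-\infty,0]$ and $\beta'>0$ on $(0,\infty)$.

Let $(x_1,u_1)\in\Omega$. Since $V(x_1)$ is compact and convex, it lies in an open ball $\{\|u-c\|<R\}$ whose closure misses $u_1$. The same ball contains $V(x)$ for all $x$ in a neighborhood of $x_1$. Choose a smooth $\chi\ge0$ supported in that neighborhood, with $\chi(x_1)>0$. The function
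$$\chi(x)\,\beta(\|u-c\|^2-R^2)$$
is nonnegative, convex in $u$ and zero on $\Gamma$. Its Hessian in $u$ is positive definite on a neighborhood of $(x_1,u_1)$.

Countably many of these neighborhoods cover $\Omega$. Add the corresponding functions with positive weights so small that the series converges in $C^2$ on compact sets. The sum $\Pi$ vanishes on $\Gamma$ together with its gradient. The least eigenvalue $\kappa$ of $\nabla_2^2\Pi$ is continuous and positive on $\Omega$.

*Step 3: smoothing off $\Gamma$.* Let $(\varphi_i)_{i\ge1}$ be a locally finite smooth partition of unity on $\Omega$ with compact supports $K_i\subset\Omega$. Put $\delta(z)=\operatorname{dist}(z,K)$. Let $E_i$ be the convolution of $E$ with a nonnegative mollifier of radius $\varepsilon_i\le\min_{K_i}\delta$. It is smooth and concave in $u$. Since $E$ and $\nabla_2E$ are continuous, we can take $\varepsilon_i$ so small that on $K_i$
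$$|E_i-E|\,(\varphi_i+\|\nabla\varphi_i\|)\le2^{-i}\delta^2,\tag{5}$$
$$|E_i-E|\,\|\nabla_2^2\varphi_i\|+2\|\nabla_2\varphi_i\|\,\|\nabla_2E_i-\nabla_2E\|\le2^{-i}\kappa.\tag{6}$$
Define $\tilde E=\sum_i\varphi_iE_i$ on $\Omega$, and $\tilde E=E$ on the rest of $D\times\mathbb R^p$.

We check that $\tilde E$ is $C^1$. By (5), $|\tilde E-E|\le\delta^2$. So by (4), $\tilde E$ is differentiable at each $z_0\in\Gamma$ over $D$, with gradient $(L(z_0),0)$. On $\Omega$ we have
$$\nabla\tilde E=\sum_i\varphi_i\nabla E_i+\sum_i(E_i-E)\nabla\varphi_i.$$
The second sum has norm at most $\delta^2$. For $z\in K_i$, the vector $\nabla E_i(z)$ is an average of $\nabla E$ over points within $2\|z-z_0\|$ of $z_0$. Hence (4) gives $\nabla\tilde E(z)\to(L(z_0),0)$ as $z\to z_0$ in $\Omega$. Since $L$ is continuous on $\Gamma$, it follows that $\tilde E$ is $C^1$.

Next we bound the Hessian in $u$. The derivatives of $\sum_i\varphi_i$ vanish, so (6) gives
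$$\nabla_2^2\tilde E\preceq\sum_i\varphi_i\nabla_2^2E_i+\kappa I\preceq\kappa I\quad\text{on }\Omega.$$

Put $f=\tilde E-2\Pi$. Then $f$ is $C^1$ and $\nabla_2^2f\preceq-\kappa I$ on $\Omega$. On $\Gamma$ we have $f=\psi$ and $\nabla f=(L,0)$.

Finally, restrict $f(x,\cdot)$ to a line, which meets $V(x)$ in a possibly empty compact interval. The derivative along the line is continuous, is zero on that interval, and is strictly decreasing on each complementary interval. So $f(x,\cdot)$ is concave. Taking the line through a point of $V(x)$ and a point $u\notin V(x)$ gives $f(x,u)<\psi(x)$. This proves (2).

Restricting $f$ to a ball that contains all the sets $V(x)$ gives a concave model. ■

The subdifferential is, after rescaling, a lift of itself. This gives the following theorem.

**Theorem 2.2.** *Every worst-case function on $\mathbb R^n$ has a concave model $(f,\mathbb B^n)$ with $f\in C^1(\mathbb R^n\times\mathbb R^n)$. Consequently, every problem* (UMP) *has the same robust counterpart as a problem whose data are $C^1$ and concave in the uncertain parameters, and whose uncertainty sets all equal $\mathbb B^n$.*

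*Proof.* Given a model $(h,\mathcal S)$ of $\psi$, put $R(x)=1+\max_{s\in\mathcal S}\|\nabla_1h(x,s)\|$. Then
$$V(x)=\partial\psi(x)/R(x)\subset\mathbb B^n,\qquad L(x,v)=R(x)v$$
is an affine lift. Apply Theorem 2.1(ii) to each objective and each constraint. ■

The two problems have the same robust efficient solutions of all three kinds, and (1) applies to the second. A scenario of the new problem represents a convex combination of worst-case gradients of the old one. We do not claim that convexity in $x$ is preserved.

To obtain bounds independent of $n$, we use $r$-regular maps. A continuous map $\Phi:\mathbb R^q\to\mathbb R^k$ is *$r$-regular* if the images of any $r$ distinct points are linearly independent.

**Lemma 2.3.** [3] *For $q\ge1$ and $r\ge2$ there is an $r$-regular map $\mathbb R^q\to\mathbb R^{(q+1)(r-1)}$. If $q\le2$ or $r\le9$, there is an $r$-regular map $\mathbb R^q\to\mathbb R^{q(r-1)+1}$.*

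**Theorem 2.4.** *We have $P(n,q,r)\le\min\{n,(q+1)(r-1)-1\}$. Moreover, $P(n,q,r)\le q(r-1)$ if $q\le2$ or $r\le9$, and $P(n,q,3)\le q+1$.*

*Proof.* The bound $n$ follows from Theorem 2.2. Let $(h,\mathcal S)$ be a model of dimension $q$ with $|\mathcal S(x)|\le r$ for all $x$. Suppose that a continuous map $\phi:\mathcal S\to\mathbb R^p$ sends any $r$ or fewer distinct points to affinely independent points. Define
$$V(x)=\operatorname{co}\phi(\mathcal S(x)),\qquad L\Big(x,\sum_{i=1}^r\lambda_i\phi(s_i)\Big)=\sum_{i=1}^r\lambda_i\nabla_1h(x,s_i),$$
where the $s_i\in\mathcal S(x)$ may repeat and the $\lambda_i$ are convex weights.

By affine independence, $L$ is well defined. It maps $V(x)$ affinely onto $\partial\psi(x)$. Along any sequence in the graph of $V$ with $x$ convergent, we can pass to a subsequence on which all $s_i$ and $\lambda_i$ converge, and the limits of the $s_i$ are again worst-case scenarios. So the graph is closed and $L$ is continuous. By Theorem 2.1, $\psi$ has a concave model of dimension $p$.

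Now let $\Phi:\mathbb R^q\to\mathbb R^k$ be $r$-regular. For small $\varepsilon>0$, the map
$$\phi(s)=\Phi(\varepsilon s)/\langle\Phi(0),\Phi(\varepsilon s)\rangle$$
is defined on $\mathcal S$, has the required property and takes values in an affine hyperplane. So $p=k-1$ works, and Lemma 2.3 applies. For $r=3$, take $\phi(s)=(s,\|s\|^2)$, whose image contains no three collinear points. ■

## 3. Lower bounds on the number of uncertain parameters

If $\psi$ has a model with at most $r$ worst-case scenarios at each point, then $\dim\partial\psi(x)\le r-1$. We now show that a concave model may need many more than $r-1$ parameters.

A concave model need not give rise to an $r$-regular map, since its scenarios may depend on $x$ and its worst-case sets may be large. We prove that the vector bundle obstruction of Cohen and Handel [6] applies to it nevertheless.

Let $C_r(\mathbb R^q)$ be the manifold of $r$-element subsets of $\mathbb R^q$. A *family* over a closed smooth manifold $B$ is a smooth map $y\mapsto Z_y$ from $B$ to $C_r(\mathbb R^q)$. It defines a vector bundle with fibers $\mathbb R^{Z_y}$. This is the sum of a trivial line bundle and the bundle $W$ of rank $r-1$ with fibers
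$$W_y=\Big\{t\in\mathbb R^{Z_y}:\sum_{z\in Z_y}t(z)=0\Big\}.$$
Write $\bar w(W)=w(W)^{-1}$ for the total dual Stiefel–Whitney class, with coefficients mod 2 [11]. We call the family *essential* if $\bar w_b(W)\ne0$, where $b=\dim B$. Let $\alpha(r)$ be the number of ones in the binary expansion of $r$.

**Lemma 3.1.** [5, 6] *If $q\ge 2$ is a power of two, then the bundle over $C_r(\mathbb R^q)$ with fiber $\mathbb R^Z$ at $Z$ has a nonzero dual Stiefel–Whitney class in degree $(q-1)(r-\alpha(r))$.*

The antipodal pairs in the next proof are classical in the study of regular maps; compare [2].

**Lemma 3.2.** *An essential family over a manifold of dimension $b$ exists in each of the following cases:*

(i) $0\le b\le(q-1)\lfloor r/2\rfloor$;

(ii) *$q\ge2$ is a power of two and $b=(q-1)(r-\alpha(r))$.*

*Proof.* (i) Put $k=\lfloor r/2\rfloor$, and write $b=b_1+\dots+b_k$ with $0\le b_i\le q-1$. Let $B=\prod_i\mathbb{RP}^{b_i}$, and fix points $a_0,\dots,a_k\in\mathbb R^q$ at mutual distances greater than $2$. For $y=([e_1],\dots,[e_k])$ with $e_i\in S^{b_i}\subset\mathbb R^q$, let $Z_y$ consist of the points $a_i\pm e_i$, together with $a_0$ if $r$ is odd.

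Each pair contributes a trivial line and the tautological line bundle of its factor. If $\tau_i$ is the first Stiefel–Whitney class of the latter, then
$$\bar w(W)=\prod_i(1+\tau_i)^{-1},\qquad \bar w_b(W)=\prod_i\tau_i^{b_i}\ne0.$$

(ii) The class in Lemma 3.1 is nonzero on some mod 2 homology class. By Thom's theorem [15], every such homology class is the image of the fundamental class of a closed smooth manifold under a map, which may be taken smooth. This map is the required family. ■

**Lemma 3.3.** *Let $(Z_y)$ be an essential family over a closed submanifold $B\subset O$ of dimension $b$, and let $\psi$ be a worst-case function on $O$. Suppose that for $y\in B$ the set $\partial\psi(y)$ is a simplex with $r$ affinely independent vertices $\xi(y,z)$, $z\in Z_y$, which depend continuously on $(y,z)$. Then every concave model of $\psi$ on $O$ has dimension at least $b+r-1$.*

*Proof.* By Theorem 2.1(i), a concave model of dimension $p$ gives an affine lift $(V,L)$ of dimension $p$. For $y\in B$ and $v\in V(y)$, let $\Lambda(y,v)\in\mathbb R^{Z_y}$ be the vector of barycentric coordinates of $L(y,v)$. It is continuous in $(y,v)$ and affine in $v$. It lies in the hyperplane $A_y=\{t:\sum_zt(z)=1\}$.

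For each $y_0\in B$, extend $\Lambda(y_0,\cdot)$ to an affine map $M_{y_0}:\mathbb R^p\to A_{y_0}$. Near $y_0$, identify $Z_y$ with $Z_{y_0}$ by continuation. Since $V$ is bounded and has closed graph, for all $y$ near $y_0$ we have
$$\|M_{y_0}(v)-\Lambda(y,v)\|_1\le\tfrac12\qquad\text{for all }v\in V(y).$$
A partition of unity on $B$ now gives affine maps $M(y):\mathbb R^p\to A_y$ that depend continuously on $y\in B$ and satisfy the same estimate.

As $L(y,\cdot)$ takes every vertex as a value, the image of $M(y)$ contains a point within $\ell^1$-distance $1/2$ of each coordinate vector of $\mathbb R^{Z_y}$. These $r$ points are linearly independent, so $M(y)$ maps onto $A_y$.

The linear parts of the maps $M(y)$ thus form a surjective bundle map $B\times\mathbb R^p\to W$. Its kernel $W'$ has rank $p-r+1$ and satisfies $w(W')=\bar w(W)$. Since $w_b(W')\ne0$, we get $p-r+1\ge b$. ■

Next we realize an essential family by the worst-case scenarios of a smooth function. The difficulty is to keep at most $r$ worst-case scenarios at every point of $\mathbb R^n$. We do this by shrinking the configurations to a point.

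**Theorem 3.4.** *Suppose that an essential family in $C_r(\mathbb R^q)$ exists over a manifold of dimension $b$, and let $n\ge2b+r-1$. Then there is $h\in C^\infty(\mathbb R^n\times\mathbb R^q)$ such that the model $(h,\mathbb B^q)$ and its worst-case function $\psi$ have the following properties:*

(i) *$h$ is a polynomial of degree $2r$ in $s$, and $h(\cdot,s)$ is convex for each $s\in\mathbb B^q$;*

(ii) *there are at most $r$ worst-case scenarios at every $x\in\mathbb R^n$;*

(iii) $\psi\ge0=\psi(0)$;

(iv) *every concave model of $\psi$ on any neighborhood of the origin has dimension at least $b+r-1$.*

*Proof.* Scale the family so that all the sets $Z_y$ lie in $\frac12\mathbb B^q$. For $y\in B$, $t\in W_y$ and $s\in\mathbb R^q$, put
$$G(y,t,s)=-\prod_{z\in Z_y}\big(\|s-z\|^2-t(z)\big).$$
For $t=0$, the maximizers in $s$ are exactly the points $z\in Z_y$. The Hessian at $z$ is $-2c(y,z)I$, where
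$$c(y,z)=\prod_{z'\in Z_y\setminus\{z\}}\|z-z'\|^2>0.$$

Since $B$ is compact, there are $\rho\in(0,\frac12)$ and $\tau>0$ such that the following holds whenever $\|t\|\le\tau$: the function $G(y,t,\cdot)$ is strictly concave on the ball of radius $\rho$ about each $z\in Z_y$, and all its maximizers over $\mathbb R^q$ lie in these balls. So it has at most $r$ maximizers, and they belong to $\mathbb B^q$. After decreasing $\tau$, the maximum is also nonnegative, because $G(y,t,z)\ge0$ at a point $z$ with $t(z)\ge0$.

Since $n\ge2b+1$, Whitney's theorem lets us embed $B$ in the shell $O=\{1<\|x\|<2\}$. Its normal spaces $N_y$ have dimension $n-b$. The linear maps $N_y\to W_y$ that are not onto form a set of codimension $n-b-r+2>b$. By transversality, there is a smooth family of surjections $T_y:N_y\to W_y$.

Write the points of a tubular neighborhood $O'\subset O$ of $B$ as $x=y+\nu$ with $\nu\in N_y$, and put $t=T_y\nu$. Take $O'$ so thin that $\|t\|\le\tau$. Choose a smooth function $\lambda:\mathbb R^n\to[0,1]$ with compact support in $O'$ and equal to $1$ near $B$. Define
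$$h_0(x,s)=-\prod_{z\in Z_y}\big(\|s-\lambda(x)z\|^2-\lambda(x)^2t(z)\big)\qquad(x\in O'),$$
and $h_0(x,s)=-\|s\|^{2r}$ elsewhere. Then
$$h_0(x,s)=-\|s\|^{2r}+\sum_{|\gamma|<2r}a_\gamma(x)s^\gamma,$$
where the $a_\gamma$ are smooth and have compact support in $O$.

Where $\lambda(x)>0$ we have $h_0=\lambda^{2r}G(y,t,s/\lambda)$, and elsewhere $h_0=-\|s\|^{2r}$. Hence $h_0(x,\cdot)$ always has at most $r$ maximizers over $\mathbb R^q$. They lie in $\mathbb B^q$, and the maximum $\psi_0(x)$ is nonnegative.

At $y\in B$ the maximizers form the set $Z_y$. The gradients $\xi(y,z)=\nabla_1h_0(y,z)$ satisfy
$$\langle\xi(y,z),\nu\rangle=c(y,z)\,(T_y\nu)(z)\qquad(\nu\in N_y).$$
We claim that they are affinely independent. Suppose that $\sum_z\eta_z=0$ and $\sum_z\eta_z\xi(y,z)=0$. Since $T_y$ is onto, the vector $(\eta_zc(y,z))_z$ is orthogonal to $W_y$, so it is constant. As $c>0$ and $\sum_z\eta_z=0$, all $\eta_z$ vanish. By Lemma 3.3, every concave model of $\psi_0$ on $O$ has dimension at least $b+r-1$.

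It remains to move the obstruction to the origin. Put $\varepsilon_k=e^{-k^2}$ and
$$h(x,s)=C\|x\|^2-\|s\|^{2r}+\sum_{k\ge1}\ \sum_{|\gamma|<2r}\varepsilon_k^{2r-|\gamma|}a_\gamma(2^kx)s^\gamma.$$
Each coefficient series converges uniformly together with all its derivatives. So $h$ is smooth, and (i) holds for large $C>0$.

The shells $2^{-k}O$ are disjoint. On the $k$-th shell,
$$h(x,s)=C\|x\|^2+\varepsilon_k^{2r}h_0(2^kx,s/\varepsilon_k),\qquad \psi(x)=C\|x\|^2+\varepsilon_k^{2r}\psi_0(2^kx).$$
Off the shells, $h=C\|x\|^2-\|s\|^{2r}$. This gives (ii) and (iii).

Every neighborhood of the origin contains one of the shells. A concave model of $\psi$ on that shell becomes, after subtracting $C\|x\|^2$ and rescaling, a concave model of $\psi_0$ on $O$ of the same dimension. This gives (iv). ■

For the function $h$ of Theorem 3.4, consider the smooth convex problem
$$\text{minimize }\ \big(h(x,s_1)+x_1,\ h(x,s_2)-x_1\big),\qquad s_1,s_2\in\mathbb B^q.$$
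By (iii), the origin minimizes the sum of the two worst-case objectives. It is therefore a properly robust efficient solution [7, Theorem 1]. By (iv), any problem given by concave models that has the same robust counterpart near this solution needs at least $b+r-1$ parameters in each objective.

We can now combine the upper and lower bounds.

**Theorem 3.5.** *Let $n,q\ge1$ and $r\ge2$, and put $N=\min\{n,(q+1)(r-1)\}$. Then*
$$N/2\le P(n,q,r)\le N.$$
*Moreover, the following statements hold.*

(i) *$P(n,q,r)=n$ if $r\ge n+1$, and $P(n,1,r)=\min\{n,r-1\}$.*

(ii) *$P(n,q,2)=q$ if $n\ge2q-1$, and $P(n,q,3)=q+1$ if $n\ge2q$.*

(iii) *If $q\ge2$ is a power of two, $b=(q-1)(r-\alpha(r))$ and $n\ge2b+r-1$, then $P(n,q,r)\ge b+r-1$.*

(iv) *If $q\ge2$ and $r$ are powers of two and $n\ge(2q-1)(r-1)$, then*
$$q(r-1)\le P(n,q,r)\le(q+1)(r-1)-1.$$
*If in addition $q=2$ or $r\le8$, then $P(n,q,r)=q(r-1)$.*

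*Proof.* All the upper bounds are contained in Theorem 2.4.

Suppose first that $n\ge r-1$. Apply Lemma 3.2(i) and Theorem 3.4 with
$$b=\min\big\{\lfloor(n-r+1)/2\rfloor,\ (q-1)\lfloor r/2\rfloor\big\}.$$
This gives
$$P(n,q,r)\ge\min\big\{\lfloor(n+r-1)/2\rfloor,\ (q-1)\lfloor r/2\rfloor+r-1\big\}.\tag{7}$$
The first term is at least $n/2$, and the second is at least $(q+1)(r-1)/2$. Hence $P(n,q,r)\ge N/2$.

For $r=n+1$, (7) gives $P(n,q,r)\ge n$. Since $P$ is nondecreasing in $r$, the same bound holds for all $r\ge n+1$. This covers the remaining case $n<r-1$.

The other lower bounds in (i) and (ii) are special cases of (7). Statement (iii) follows from Lemma 3.2(ii) and Theorem 3.4. The lower bound in (iv) is (iii) with $\alpha(r)=1$. ■

In particular, (7) with $r=2$ and $q=n$ gives a convex function on $\mathbb R^n$ whose subdifferentials are all points or segments, and whose concave models all have dimension at least $n/2$. Outside the equality cases of Theorem 3.5, we do not determine $P(n,q,r)$ exactly.
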